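\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Exa}{Example}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{What Self-aware Agents Can Learn over Graphs:\\ An Exact Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a network in which each agent seeks the hypothesis that generates its own data, may be unable to identify it alone, and does not know which neighbors share it. Earlier work gives sufficient conditions for success. We determine exactly what each agent can learn. The result holds for every graph, all finite likelihood models with full support, and any local prior knowledge of how the hypotheses are arranged, with or without the knowledge that each community can identify its hypothesis collectively. We give one log-linear rule, with messages whose dimension does not depend on the network size, that almost surely rejects a hypothesis if and only if it is excluded on every finite cover of the network. No deterministic anonymous protocol can safely reject more, and there is a locally identical network on which even a fusion center cannot. Hence any assumption of this kind that permits centralized learning on all networks also permits decentralized learning. When communities are collectively identifying and agents can rule out the differing states of their neighbors, the criterion is explicit: all agents learn if and only if the true communities form the only fractional tiling of the network by candidate communities. In that case, combination weights that depend on the hypothesis are enough to attain it.
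\end{abstract}

\begin{IEEEkeywords}
social learning, multiple true hypotheses, identifiability, graph covers.
\end{IEEEkeywords}

\section{Introduction}
In {\em social learning} \cite{jadbabaie,lalitha,nedic}, agents on a graph combine private observations with the beliefs of their neighbors in order to infer an unknown state. When all agents observe the same state, the limits of learning are well understood. A connected network learns if and only if every wrong hypothesis can be told from the true one by some agent, and a simple log-linear rule succeeds whenever this {\em global identifiability} condition holds.

Ntemos, Bordignon, Vlaski, and Sayed \cite{ntemos} introduced the {\em self-aware} problem, in which the states differ across agents and each agent wants its own. Their algorithm weights each link by the overlap of the private beliefs at its two ends. To state their guarantee, let $\Theta^\star_k$ be the set of hypotheses that agent $k$ cannot tell from its true state, and call a maximal connected set of agents with equal states a {\em community}. They prove that all agents learn if:
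\begin{itemize}
\item[(C1)] $\Theta^\star_k\cap\Theta^\star_\ell=\emptyset$ whenever $k$ and $\ell$ are neighbors with different states;
\item[(C2)] in each community, the sets $\Theta^\star_k$ have only the true state in common.
\end{itemize}
Condition (C2) says that the communities could learn if their membership were known. Condition (C1) is much more demanding, since it requires every boundary between communities to be visible from the data of two agents. If it fails on one link, their algorithm keeps the two communities joined. What, then, is the counterpart of global identifiability when there are many truths?

Some prior knowledge is needed for this question to have a useful answer. If every arrangement of states is possible, the data of other agents say nothing about agent $k$. We therefore allow an arbitrary constraint on the states in each neighborhood, optionally together with (C2), and solve the problem for all such constraints at once. We make four contributions.
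\begin{enumerate}
\item We construct a log-linear rule whose beliefs converge almost surely. The limiting belief of agent $k$ is supported exactly on a set $\Theta^\circ_k$ of hypotheses that remain possible on some finite cover of the network (Theorem \ref{thm:main}). This set can be computed by linear programming.
\item We show that $\Theta^\circ_k$ is a fundamental limit. No deterministic anonymous protocol improves on it on the given network. On one locally identical network, no method of any kind improves on it for any agent (Theorem \ref{thm:converse}).
\item We deduce that centralized and decentralized learnability coincide on every class of networks closed under covers (Corollary \ref{cor:transfer}).
\item We weaken (C1) to the requirement that each agent can rule out the {\em true} states of its differing neighbors. We then obtain an explicit necessary and sufficient condition, attained by a rule close to that of \cite{ntemos} (Theorem \ref{thm:tiles}). In a random model it matches the threshold for known communities, in a regime where (C1) fails on every boundary link (Example \ref{ex:random}).
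\end{enumerate}

Besides \cite{ntemos}, the closest work on multiple truths is that of Shumovskaia, Kayaalp, and Sayed \cite{shumovskaia}. They give conditions under which the expected log-belief ratios of adaptive social learning favor each community's state in a stochastic block model. In multi-task estimation, collaborators are selected by pairwise tests on stand-alone estimates \cite{zhao}. These works do not characterize what locally unidentifiable agents can learn.

Several of our tools come from other areas. Covers as an obstruction for anonymous networks go back to Angluin \cite{angluin}. The correspondence between configurations on covers and locally consistent marginals is due to Vontobel and Koetter \cite{vk,vontobel}. Butti and Dalmau \cite{butti} showed that anonymous networks solve a constraint satisfaction problem exactly when its basic linear programming relaxation does. Their result is the nearest relative of Corollary \ref{cor:transfer}; it concerns satisfiability of given local constraints, with known network size. Geometric averaging of shared marginals appears in \cite{werner} and, with streaming data, in \cite{paritosh}. Our potential function follows Csisz\'ar's analysis of iterated information projections \cite{csiszar}.

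The main new difficulty is that (C2) is not local. The agent that can reject a hypothesis may be arbitrarily far away, and agents that rely on each other in a cycle look locally like agents that rely on an informed source. We eliminate such cycles from the beliefs by a conservation argument that needs no bound on the network size. We eliminate them from covers by a rewiring argument.

\subsection{Notation}
The indicator of a statement is $\I\{\cdot\}$, and $D_{KL}$ is the Kullback--Leibler divergence. For probability vectors $p,p'$ we put $h(p,p')=1-\sum_z\sqrt{p(z)p'(z)}$ and recall that $h(p,p')\ge\|p-p'\|_1^2/8$. For families $\nu=(\nu_k)$ and $\mu=(\mu_k)$ of probability vectors, $D(\nu\|\mu)=\sum_kD_{KL}(\nu_k\|\mu_k)$. Logarithms are natural.

\section{Problem Formulation}
Let $\cG=(\cN,\cE)$ be a connected simple graph with $N\ge2$ agents. Let $\cN^\star_k$ be the set of neighbors of $k$, and let $\cN_k=\cN^\star_k\cup\{k\}$. The hypothesis set $\Theta$ has $M\ge2$ elements. Agent $k$ has an unknown state $x_k\in\Theta$ and knows its likelihoods $L_k(\cdot|\theta)$, $\theta\in\Theta$, which are distributions on a finite set.

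\begin{Asm}[Observations]\label{as:obs}
All likelihoods are positive. The vectors $(\zeta_{k,i})_{k\in\cN}$, $i\ge1$, are i.i.d.\ over time, with $\zeta_{k,i}\sim L_k(\cdot|x_k)$. Their dependence across agents is arbitrary.
\end{Asm}

Write $\theta\sim_k c$ if $L_k(\cdot|\theta)=L_k(\cdot|c)$, so that $\Theta^\star_k=\{\theta:\theta\sim_k x_k\}$. An {\em assignment} $y$ gives a state to each agent. Its {\em communities} are the connected components that remain after deleting the links with $y_k\ne y_\ell$. Two assignments $y,y'$ are {\em observationally equivalent} if $y_k\sim_k y'_k$ for all $k$.

Prior knowledge consists of a set $\Pi_k\subseteq\Theta^{\cN_k}$ known to each agent $k$, and a set $\Gamma$ of ordered pairs of distinct hypotheses known to all agents.

\begin{Def}[Admissible assignments]
An assignment $y$ is admissible if
\begin{enumerate}
\item the restriction of $y$ to $\cN_k$ lies in $\Pi_k$ for every $k$; and
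\item for every $(\theta,c)\in\Gamma$, each community with state $\theta$ contains an agent $k$ with $\theta\not\sim_k c$.
\end{enumerate}
\end{Def}

\begin{Asm}[Correct prior knowledge]\label{as:adm}
The true assignment $x$ is admissible.
\end{Asm}

Both assumptions are in force throughout. If $\Pi_k$ forces neighbors to agree, we recover classical social learning. Other choices express (C1), or a bound on the number of dissenting neighbors. Taking $\Gamma$ to be the set of all pairs expresses (C2). If in addition $\Pi_k=\Theta^{\cN_k}$, the agents know only that each community could learn if it knew its members. By a {\em network} we mean a graph together with its likelihoods and prior knowledge.

Local exchanges need not reveal the global shape of a network. A {\em cover} of $\cG$ is a finite nonempty graph $\tilde\cG$ with a map $\phi$ to $\cN$ that sends the neighbors of each vertex $v$ bijectively to the neighbors of $\phi(v)$. We call $v$ a {\em copy} of $\phi(v)$ and give it the likelihoods and prior knowledge of $\phi(v)$. All agents have the same number of copies, and the links above each link of $\cG$ form a perfect matching. Since paths lift, each community of $x\circ\phi$ maps onto a community of $x$. Thus admissible assignments pull back to admissible assignments.

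\begin{Def}[Surviving hypotheses]
An {\em explanation} is a cover together with an admissible assignment $y$ on it that is observationally equivalent to $x\circ\phi$. The set $\Theta^\circ_k$ consists of the states that some explanation gives to some copy of $k$.
\end{Def}

Clearly $x_k\in\Theta^\circ_k\subseteq\Theta^\star_k$. In classical social learning, $\Theta^\circ_k=\bigcap_\ell\Theta^\star_\ell$. With no prior knowledge, $\Theta^\circ_k=\Theta^\star_k$.

\section{Adaptive Combination Rule}
Each agent will hold a belief about the states around it and about who relies on whom. We say that agent $k$ in state $\theta$ {\em needs} $c$ if $(\theta,c)\in\Gamma$ and $\theta\sim_k c$. In that case another member of its community must be able to reject $c$.

\begin{Def}[Scenarios]
A {\em scenario} $s$ of agent $k$ is a pattern $y\in\Pi_k$ together with arrows on the links at $k$. For each $c$, a link $\{k,\ell\}$ may carry one $c$-arrow, in either direction, provided that $y_k=y_\ell$ and $(y_k,c)\in\Gamma$. Exactly one $c$-arrow leaves $k$ if $k$ needs $c$ in state $y_k$, and none leaves otherwise. In the first case we say that $s$ needs $c$. We write $\theta(s)=y_k$.

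A {\em marked scenario} $\omega$ is a scenario $\bar\omega$ in which some arrows are marked. For each needed $c$, the number of marked $c$-arrows entering $k$ must not exceed the number leaving $k$. If it is strictly smaller, then $\omega$ {\em launches} $c$.
\end{Def}

A $c$-arrow points to the neighbor on which an agent relies to reject $c$. Marks serve to expose circular reliance: an agent that needs $c$ can create a mark or pass one on, but it cannot remove one. If $\Gamma=\emptyset$, there are no arrows or marks, and scenarios are just the patterns in $\Pi_k$.

The {\em label} $\omega_{k\ell}$ records the states of $k$ and $\ell$ and the arrows and marks on their link. If $\mu_k$ is a distribution on the marked scenarios of $k$, let $\mu_{k\ell}$ be the induced distribution of this label. A family $\mu=(\mu_k)$ is {\em consistent} if $\mu_{k\ell}=\mu_{\ell k}$ on every link. The same terms apply to unmarked scenarios. Scenarios of different agents are regarded as distinct, and for a set $U$ of scenarios we put $\mu(U)=\sum_k\mu_k(\{\omega:\bar\omega\in U\})$.

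The rule asks each scenario to launch each needed hypothesis with conditional probability at least $\epsilon_i=1/\log(i+3)$. For a scenario $s$ of agent $k$ that needs $c$, define
\begin{align}
g^{s,c}_i(\omega)&=\I\{\bar\omega=s\}\big(\epsilon_i-\I\{\omega\text{ launches }c\}\big),\\
q^{s,c}_i&=\max\Big\{0,\sum_\omega\mu_{k,i}(\omega)g^{s,c}_i(\omega)\Big\},\\
P_{k,i}(\omega)&=\frac2M\sum_{s,c}q^{s,c}_i\,g^{s,c}_i(\omega),\label{eq:pen}
\end{align}
where $\mu_{k,i}$ is the belief at time $i$ and the last sum runs over the pairs $(s,c)$ of agent $k$. Fix link weights $a_{\ell k}=a_{k\ell}>0$ with $\sum_{\ell\in\cN^\star_k}a_{\ell k}\le1$, for instance $a_{\ell k}=1/\max\{|\cN_k|,|\cN_\ell|\}$.

\medskip
\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Algorithm. Social learning over scenarios.}\\[-2mm]
\rule{\linewidth}{0.2mm}\\
Start with $\mu_{k,0}$ uniform on the marked scenarios of $k$. For $i\ge0$, each agent $k$:
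\begin{enumerate}
\item sends $\mu_{k\ell,i}$ to each neighbor $\ell$ and observes $\zeta_{k,i+1}$;
\item computes $P_{k,i}$ from \eqref{eq:pen};
\item leaves zero entries at zero and updates the others by
\begin{equation}\label{eq:rule}
\mu_{k,i+1}(\omega)\propto\mu_{k,i}(\omega)\Bigg[L_k\big(\zeta_{k,i+1}|\theta(\bar\omega)\big)\,e^{-P_{k,i}(\omega)}\prod_{\ell\in\cN^\star_k}\bigg(\frac{\mu_{\ell k,i}(\omega_{k\ell})}{\mu_{k\ell,i}(\omega_{k\ell})}\bigg)^{a_{\ell k}}\Bigg]^{1/6};
\end{equation}
\item reports $\beta_{k,i+1}$, the distribution of its own state under $\mu_{k,i+1}$.
\end{enumerate}
\vspace{-2mm}\rule{\linewidth}{0.4mm}
\medskip

If $\Pi_k$ forces agreement and $\Gamma=\emptyset$, then \eqref{eq:rule} is the log-linear rule of \cite{nedic} with a tempered likelihood. A message has at most $M^2$ entries when $\Gamma=\emptyset$, and at most $M^2+M5^{M-1}$ in general. The number of scenarios can be exponential in the degree, but it does not depend on $N$. Section \ref{sec:tiles} gives a much lighter rule for the setting closest to \cite{ntemos}.

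\subsection{Surviving Scenarios}
The definition of $\Theta^\circ_k$ involves infinitely many covers. We now give a finite description. Suppose that a scenario $s$ of $k$ has its outgoing $c$-arrow on the link to $\ell$. A {\em $c$-successor} of $s$ is any scenario of $\ell$ that gives this link the same label.

Let $T_0$ be the set of scenarios $s$, over all agents $k$, with $\theta(s)\in\Theta^\star_k$. Start from $T=T_0$ and apply the following steps until neither deletes anything.
\begin{itemize}
\item[(E1)] Delete a scenario that has zero mass in every consistent unmarked family supported on $T$.
\item[(E2)] For some $c$, delete all scenarios that need $c$ and from which no chain of $c$-successors inside $T$ reaches a scenario that does not need $c$.
\end{itemize}
Call the final set $T^\circ$, and let $J$ be the number of (E2) steps used. Step (E1) is a linear program and (E2) is a graph search. Thus $T^\circ$ is computable in time polynomial in $N$ when $M$ and the degrees are bounded. The agents never run this procedure.

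\begin{Lem}[Realization on a cover]\label{lem:real}
\leavevmode
\begin{enumerate}
\item For each $k$, $\Theta^\circ_k$ is the set of states $\theta(s)$ of the scenarios $s\in T^\circ$ of $k$. A single explanation gives every $\theta\in\Theta^\circ_k$ to some copy of $k$, for every $k$.
\item There is a consistent marked family $\nu^\circ$ whose underlying scenarios are exactly those of $T^\circ$, with the following property. Whenever $s\in T^\circ$ needs $c$, it gives positive mass to a marked version of $s$ that launches $c$.
\end{enumerate}
\end{Lem}
\begin{proof}See Appendix \ref{ap:real}.\end{proof}

The next lemma shows that the deleted scenarios are controlled by the residual
\begin{equation}
\rho_i=\mu_i(T_0^{\mathsf c})+\sum_{\{k,\ell\}\in\cE}\|\mu_{k\ell,i}-\mu_{\ell k,i}\|_1+\sum_{s,c}q^{s,c}_i ,
\end{equation}
where $\mu_i=(\mu_{k,i})_k$, the last sum runs over all agents, and $T^{\mathsf c}$ denotes the set of scenarios outside $T$.

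\begin{Lem}[Error bound]\label{lem:err}
There is a constant $K$, depending only on the network and on $x$, such that $\mu_i\big((T^\circ)^{\mathsf c}\big)\le K\epsilon_i^{-J}\rho_i$ for all $i$.
\end{Lem}
\begin{proof}See Appendix \ref{ap:err}.\end{proof}

\section{Analysis of the Algorithm}
\begin{Thm}[Limiting beliefs]\label{thm:main}
Almost surely, every $\beta_{k,i}$ converges to a distribution whose support is exactly $\Theta^\circ_k$. In particular, $\beta_{k,i}(x_k)\to1$ almost surely if and only if $\Theta^\circ_k=\{x_k\}$. Moreover,
\begin{equation}\label{eq:sum}
\sum_{i\ge0}\frac{\E\big[\beta_{k,i}(\Theta\setminus\Theta^\circ_k)^2\big]}{\log^{2J}(i+3)}<\infty .
\end{equation}
If $\Gamma=\emptyset$, then $J=0$ and $\mu_i$ converges to the consistent family on $T_0$ with the largest total entropy.
\end{Thm}
\begin{proof}See Appendix \ref{ap:main}.\end{proof}

We next show that the remaining uncertainty is not a defect of the algorithm. An {\em anonymous protocol} is a deterministic program, common to all agents and all networks, that computes messages and beliefs from an agent's observations, received messages, and local data. The local data are $L_k$, $\Pi_k$, $\Gamma$, the link weights, and a numbering of the agent's links. Memory, message size, and computation are unrestricted. The protocol is {\em safe} if, whenever Assumptions \ref{as:obs} and \ref{as:adm} hold, almost surely no agent's belief in its true state tends to zero. By Theorem \ref{thm:main}, rule \eqref{eq:rule} is a safe anonymous protocol.

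\begin{Thm}[Fundamental limit]\label{thm:converse}
\leavevmode
\begin{enumerate}
\item There is a connected cover with admissible assignments $y^1,\dots,y^n$, all observationally equivalent to $x\circ\phi$, such that
\begin{equation}\label{eq:all}
\{y^1_v,\dots,y^n_v\}=\Theta^\circ_{\phi(v)}\quad\text{for every vertex }v .
\end{equation}
Suppose that observations on this cover are independent across vertices. Then any estimator of the state of $v$, even one that knows the whole network and all its data, is correct with probability at most $1/|\Theta^\circ_{\phi(v)}|$ under some $y^j$.
\item On the original network and under any safe anonymous protocol, almost surely the belief of agent $k$ in $\theta$ does not tend to zero, for every $k$ and every $\theta\in\Theta^\circ_k$.
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix \ref{ap:conv}.\end{proof}

\begin{Cor}[Centralized and decentralized learning coincide]\label{cor:transfer}
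Let $\mathcal C$ be a class of networks closed under taking connected covers. The following are equivalent.
\begin{enumerate}
\item No network in $\mathcal C$ has two distinct admissible assignments that are observationally equivalent.
\item On each network in $\mathcal C$, some centralized method learns all states under every admissible truth.
\item On each network in $\mathcal C$, rule \eqref{eq:rule} learns all states almost surely under every admissible truth.
\end{enumerate}
\end{Cor}
\begin{proof}
Clearly 3) implies 2), and 2) implies 1). Under 1), every explanation agrees with $x\circ\phi$ on each component of its cover. Hence $\Theta^\circ_k=\{x_k\}$ for all $k$, and Theorem \ref{thm:main} gives 3).
\end{proof}

For a fixed kind of prior knowledge, one may take for $\mathcal C$ all networks, or those of bounded degree, or those built from a given list of likelihood models. A proof that the truth is unique on such a class is then also a proof that \eqref{eq:rule} finds it.

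\subsection{Hypothesis-specific Weights}\label{sec:tiles}
We now keep (C2) and weaken (C1) to the following condition.
\begin{itemize}
\item[(C1$'$)] $x_\ell\notin\Theta^\star_k$ whenever $k$ and $\ell$ are neighbors with different states.
\end{itemize}
Such neighbors may now have any number of false hypotheses in common. In our framework, $\Gamma$ contains all pairs, and $\Pi_k$ requires that $y_\ell=y_k$ or $y_\ell\not\sim_k y_k$ for each neighbor $\ell$.

\begin{Def}[Tiles]
A {\em tile} with state $\theta_C=\theta$ is a connected component $C$ of the subgraph induced by $\{k:\theta\in\Theta^\star_k\}$ such that $\bigcap_{k\in C}\Theta^\star_k=\{\theta\}$. A {\em fractional tiling} gives the tiles weights $z_C\ge0$ with $\sum_{C\ni k}z_C=1$ for every agent $k$.
\end{Def}

Under (C1$'$) and (C2), the true communities are tiles. We call all other tiles {\em phantoms}. The state of a phantom is false for each of its members, because the only tile with state $x_k$ that contains $k$ is the community of $k$.

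Here the agents need no scenarios. As in \cite{ntemos}, agent $k$ forms a private Bayesian belief from a uniform prior and its own data. Let $\hat\Theta_{k,i}$ be the set of maximizers of this belief. For $\theta\ne c$, the agent keeps a counter, with $r_{k,0}(\theta,c)=\infty$ and
\begin{equation}\label{eq:count}
r_{k,i}(\theta,c)=\begin{cases}\infty,&\theta\notin\hat\Theta_{k,i},\\ 0,&\theta\in\hat\Theta_{k,i},\ c\notin\hat\Theta_{k,i},\\ 1+\min_{\ell\in\cN^\star_k}r_{\ell,i-1}(\theta,c),&\text{otherwise.}\end{cases}
\end{equation}
Let $\Lambda_{k,i}=\{\theta:r_{k,i}(\theta,c)\le i/2\text{ for all }c\ne\theta\}$. Starting from the uniform distribution on $\Theta$, the cooperative belief is updated by
\begin{equation}\label{eq:tile}
b_{k,i+1}(\theta)\propto\begin{cases}\displaystyle b_{k,i}(\theta)\prod_{\ell\in\cN^\star_k:\ \theta\in\Lambda_{\ell,i}}\bigg(\frac{b_{\ell,i}(\theta)}{b_{k,i}(\theta)}\bigg)^{a_{\ell k}/2},&\theta\in\Lambda_{k,i},\\[2mm] b_{k,i}(\theta)/2,&\theta\notin\Lambda_{k,i}.\end{cases}
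\end{equation}
Weights indexed by a hypothesis occur in the proofs of \cite{ntemos}, but the algorithm there adds them into one weight per link. Rule \eqref{eq:tile} instead lets a link be open for one hypothesis and closed for another.

\begin{Thm}[Learning by fractional tiling]\label{thm:tiles}
Let the prior knowledge be (C1$'$) and (C2).
\begin{enumerate}
\item $\Theta^\circ_k$ is the set of states of the tiles that contain $k$ and have positive weight in some fractional tiling.
\item Almost surely, $b_{k,i}$ converges to a distribution whose support is exactly $\Theta^\circ_k$.
\item All agents learn their states if and only if the true communities form the only fractional tiling. Equivalently, there are real numbers $(w_k)_{k\in\cN}$ whose sum is zero on each true community and positive on each phantom.
\end{enumerate}
\end{Thm}
\begin{proof}See Appendix \ref{ap:tiles}.\end{proof}

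\begin{Cor}[Globally consistent learning]\label{cor:cases}
Under (C1$'$) and (C2), rule \eqref{eq:tile} lets all agents learn almost surely, on any graph, in each of the following cases.
\begin{enumerate}
\item Condition (C1) holds.
\item The hypotheses are linearly ordered and each $\Theta^\star_k$ is an interval, as for quantized sensors.
\end{enumerate}
\end{Cor}
\begin{proof}
Under (C1), a tile contains no link between different true states. It therefore lies in one community and has that community's state. So there are no phantoms.

In case 2), suppose that a fractional tiling gives positive weight to a phantom, and take such a phantom $C$ with the smallest state. Some $k\in C$ has $\max\Theta^\star_k=\theta_C$, and so $x_k<\theta_C$. The true community $B$ of $k$ contains an agent $\ell$ with $\max\Theta^\star_\ell=x_k$. Every phantom containing $\ell$ has a state below $\theta_C$ and hence has weight zero. Thus $z_B=1$, which forces $z_C=0$, a contradiction.
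\end{proof}

\section{Examples}
\begin{Exa}[Every agent has a plausible false state]
Take the cycle $1,2,3,5,4,1$. Agents $1,2,3$ have state $\theta_1$ and agents $4,5$ have state $\theta_2$. Let
\[
\Theta^\star_1=\{\theta_1,\theta_3\},\quad\Theta^\star_2=\{\theta_1,\theta_3,\theta_4\},\quad\Theta^\star_3=\{\theta_1,\theta_4\},\quad\Theta^\star_4=\{\theta_2,\theta_3\},\quad\Theta^\star_5=\{\theta_2,\theta_4\}.
\]
Conditions (C1$'$) and (C2) hold. The sets of any two neighbors intersect, so the algorithm of \cite{ntemos} cuts no link. The phantoms are $\{1,2,4\}$ and $\{2,3,5\}$, and together they contain every agent. Nevertheless, $w=(-1,2,-1,0,0)$ satisfies part 3) of Theorem \ref{thm:tiles}, and all five agents learn under \eqref{eq:tile}.
\end{Exa}

\begin{Exa}[Random identifiability]\label{ex:random}
Fix the graph and the true assignment, and let $M\to\infty$. Let $\Theta^\star_k$ contain $x_k$ and, independently, each other hypothesis with probability $M^{-\alpha}$. Here $0<\alpha<1$ and $1/\alpha$ is not an integer. Thus each agent resolves about a fraction $\alpha$ of the bits of its state.

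With probability tending to one, no $\Theta^\star_k$ contains a true state other than $x_k$. The number of hypotheses that are nobody's state and are common to $j$ given agents is binomial, with mean asymptotic to $M^{1-j\alpha}$. With probability tending to one, this number is zero for every set of $j>1/\alpha$ agents and at least two for every set of $j<1/\alpha$ agents. Then (C1$'$) holds and there are no phantoms. Hence all agents learn under \eqref{eq:tile} if every community has more than $1/\alpha$ members. A smaller community could not identify its state from its own data even if it knew its members. By contrast, for $\alpha<1/2$, condition (C1) fails on every boundary link, however large the communities are.
\end{Exa}

\begin{Exa}[Why covers matter]\label{ex:prism}
Join the triangles $\{1,2,3\}$ and $\{4,5,6\}$ by the links $\{j,j+3\}$, and give the triangles different states. Add three false hypotheses, the $j$th of which lies in $\Theta^\star_k$ exactly when $k\notin\{j,j+3\}$. Each agent can rule out the state of the other triangle. There are three phantoms of size four, so the true partition is the only partition into tiles. A fusion center that knows this particular graph can therefore learn. However, weight $1/2$ on each phantom is a fractional tiling. By Theorem \ref{thm:converse}, no safe anonymous protocol learns here, and a fusion center fails on a locally identical network.
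\end{Exa}

\section{Conclusions}
For social learning with many truths, uniqueness on all finite covers plays the role that global identifiability plays for a single truth. It can be checked by linear programming, one log-linear rule attains it for every agent, and no safe anonymous protocol goes beyond it. Under (C1$'$) and (C2), it reduces to uniqueness of a fractional tiling.

The characterization is asymptotic and assumes that the prior knowledge is correct. We have not determined optimal learning times. As Example \ref{ex:prism} shows, agents that can reconstruct the entire graph may do better on a particular network, although they cannot do so on all of its covers.

\appendices
\section{Proof of Lemma \ref{lem:real}}\label{ap:real}
A {\em labeled cover} is a cover with a scenario at each vertex, such that the two ends of every link give it the same label. The empirical distributions of the scenarios on the copies of each agent form a consistent family, because the links above each link form a perfect matching. The same holds for marked scenarios.

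{\em Step 1: explanations survive.} Take an explanation, a community with state $\theta$, and $(\theta,c)\in\Gamma$. The members that do not need $c$ form a nonempty set. Let every other member send its $c$-arrow to a neighbor that is closer to this set within the community. Doing so for all communities and all $c$ gives a labeled cover. Let $T'\subseteq T_0$ be the set of scenarios it uses.

If $T'\subseteq T$, then (E1) deletes nothing from $T'$, because of the empirical family. Step (E2) deletes nothing from $T'$ either, because the arrows supply the required chains. Hence $T'\subseteq T^\circ$. In particular, the truth gives a consistent family supported on $T^\circ$.

{\em Step 2: an initial cover.} The consistent unmarked families supported on $T^\circ$ form a nonempty rational polytope. Since (E1) no longer applies, the average $\nu$ of its vertices is rational and has support exactly $T^\circ$. Let $n$ be a common denominator. Create $n\nu_k(s)$ copies of $k$ with scenario $s$. Above each link, match copies that show equal labels, which is possible by consistency. This gives a labeled cover that uses exactly the scenarios of $T^\circ$. Its arrows may form cycles.

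{\em Step 3: removing cycles.} We claim that, for any $c$, a labeled cover using exactly the scenarios of $T^\circ$ can be rewired to have no directed cycle of $c$-arrows. The rewiring preserves the vertices and their scenarios and never splits a community.

Define the {\em depth} of a scenario as the length of a shortest chain of $c$-successors in $T^\circ$ to a scenario that does not need $c$. It is finite because (E2) no longer applies. Suppose that there is a $c$-cycle. Among all vertices on $c$-cycles, choose $u$ of least depth, and let $u\to u'$ be its $c$-arrow. The scenario of $u$ has a $c$-successor in $T^\circ$ of smaller depth. Some vertex $v'$ carries this successor, and by the choice of $u$ it lies on no $c$-cycle. In particular, $v'\ne u'$. Let $v$ be the neighbor of $v'$ that is a copy of $\phi(u)$.

The links $\{u,u'\}$ and $\{v,v'\}$ lie above the same link and have the same label. Replace them by $\{u,v'\}$ and $\{v,u'\}$. The result is again a labeled cover. The rest of the old cycle is an intact directed path from $u'$ to $u$. Hence $v,u',u,v'$ now lie in one community, and no community has been split.

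The old cycle through $u$ has been destroyed. Any new $c$-cycle uses $u\to v'$, since a cycle through $v\to u'$ must continue to $u$. Each vertex has at most one outgoing $c$-arrow, so there is at most one new cycle, and it contains $v'$. Thus either the number of $c$-cycles decreases, or it stays the same and the least depth on a $c$-cycle decreases. The process terminates, which proves the claim.

{\em Step 4: part 1).} Apply Step 3 to each $c\in\Theta$ in turn. Just after $c$ has been treated, every path of $c$-arrows ends at a vertex that does not need $c$. So every community with state $\theta$ and $(\theta,c)\in\Gamma$ contains a vertex that distinguishes $\theta$ from $c$. Later rewirings may create new $c$-cycles, but they only merge communities, so this property persists.

The states in the final cover satisfy the local constraints, because labels agree across links. They are observationally equivalent to $x\circ\phi$, because $T^\circ\subseteq T_0$. They therefore form an explanation that uses every scenario of $T^\circ$. Together with Step 1, this proves part 1).

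{\em Step 5: part 2).} Let $s\in T^\circ$ need $c$. Take the cover without $c$-cycles given by Step 3, choose a vertex with scenario $s$, and mark the arrows along the $c$-path that starts there. This gives valid marked scenarios, and the first vertex launches $c$. Let $\nu^\circ$ be the average of the resulting empirical families, over all such $(s,c)$, and of the family $\nu$ with no marks. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:err}}\label{ap:err}
We drop the time index. We show by induction along the deletion procedure that $\mu(T^{\mathsf c})\le K_T\epsilon^{-j}\rho$, where $j$ counts the (E2) steps used so far. For $T=T_0$ this follows from the definition of $\rho$.

For (E1), we use Hoffman's bound \cite{hoffman}: the distance from any point to the solution set of a fixed feasible system of linear inequalities is at most a constant times the total violation of the system. Apply it to the system describing consistent unmarked families supported on $T$. This system is feasible by Step 1 of Appendix \ref{ap:real}. After forgetting marks, $\mu$ violates it by at most $\rho+\mu(T^{\mathsf c})$. The deleted scenario has zero mass in every solution, so its mass under $\mu$ is at most a constant times $\rho+\mu(T^{\mathsf c})$.

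For (E2), let $U$ be the deleted set and $c$ the hypothesis used. Every scenario of $U$ needs $c$, and each of its $c$-successors lies in $U$ or in $T^{\mathsf c}$. Among marked scenarios with $\bar\omega\in U$, let $m_{\rm out}$ be the total mass of those with a marked outgoing $c$-arrow. Let $m_{\rm in}$ be the total mass of those with a marked incoming $c$-arrow. The difference is the mass that launches $c$, so
\begin{equation}\label{eq:launch}
m_{\rm out}-m_{\rm in}\ge\epsilon\mu(U)-\sum_{s\in U}q^{s,c}\ge\epsilon\mu(U)-\rho .
\end{equation}

Let $\mathcal B$ be the set of triples $(k,\ell,\lambda)$ such that some marked scenario of $k$ with $\bar\omega\in U$ sends a marked $c$-arrow to $\ell$ and has label $\lambda$ on that link. The label determines the direction of the arrow, so
\[
m_{\rm out}\le\sum_{(k,\ell,\lambda)\in\mathcal B}\mu_{k\ell}(\lambda)\le\sum_{(k,\ell,\lambda)\in\mathcal B}\mu_{\ell k}(\lambda)+\rho .
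\]
Any marked scenario counted in the last sum has a marked incoming $c$-arrow, and its underlying scenario is a $c$-successor of a member of $U$. If that scenario is in $U$, there is only one such arrow, so the marked scenario is counted once and contributes to $m_{\rm in}$. Otherwise the scenario is in $T^{\mathsf c}$, and the marked scenario is counted at most $d$ times, where $d$ is the maximum degree. Hence $m_{\rm out}\le m_{\rm in}+d\mu(T^{\mathsf c})+\rho$. With \eqref{eq:launch}, this gives
\[
\mu(U)\le\epsilon^{-1}\big(d\mu(T^{\mathsf c})+2\rho\big).
\]
Since $\epsilon<1$, the induction is complete. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{ap:main}
{\em Step 1: the rule is well defined.} Suppose that $\mu_i$ is positive on the support of a consistent family $\nu$. Then every label used by $\nu$ has positive probability at both ends of its link, so $\mu_{i+1}$ is also positive on that support. Since $\mu_0$ is uniform, this holds for all $i$ and all consistent $\nu$. Taking $\nu=\nu^\circ$ shows that the normalizing constants are positive. Each $\mu_i$ takes finitely many values, so the expectations below exist.

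Divide the likelihood in \eqref{eq:rule} by $L_k(\zeta_{k,i+1}|x_k)$, which does not change the update. Let $Z_{k,i+1}$ be the resulting normalizing constant, and put
\[
\xi_i=\sum_k\log Z_{k,i},\qquad X_i=\xi_1+\dots+\xi_i .
\]

{\em Step 2: expected decrease.} Let $\mathcal F_i$ be generated by all observations up to time $i$. Given $\mathcal F_i$, draw $\omega\sim\mu_{k,i}$ and $\zeta\sim L_k(\cdot|x_k)$ independently, and write $\mathsf E$ for the mean over this draw. Let $R_\ell=\mu_{\ell k,i}(\omega_{k\ell})/\mu_{k\ell,i}(\omega_{k\ell})$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\big(\E[Z_{k,i+1}|\mathcal F_i]\big)^3\le\mathsf E\sqrt{\frac{L_k(\zeta|\theta(\bar\omega))}{L_k(\zeta|x_k)}}\ \cdot\ \mathsf E\prod_\ell R_\ell^{a_{\ell k}/2}\ \cdot\ \mathsf E\,e^{-P_{k,i}(\omega)/2}.
\end{equation}
The first factor equals
\[
1-\sum_\theta\beta_{k,i}(\theta)\,h\big(L_k(\cdot|\theta),L_k(\cdot|x_k)\big),
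\]
where $h$ is positive for $\theta\notin\Theta^\star_k$. By the weighted inequality of arithmetic and geometric means, the second factor is at most
\[
1+\sum_\ell a_{\ell k}\big(\mathsf E\sqrt{R_\ell}-1\big)=1-\sum_\ell a_{\ell k}\,h(\mu_{k\ell,i},\mu_{\ell k,i}).
\]
For the third factor, let $Q=\sum_{s,c}(q^{s,c}_i)^2$, summed over the pairs of agent $k$. Then $\mathsf E[P_{k,i}/2]=Q/M$. For each $\omega$, at most $M$ of the numbers $g^{s,c}_i(\omega)$ are nonzero, and they lie in $[-1,1]$. Hence $|P_{k,i}/2|\le\sqrt{Q/M}$. By Hoeffding's lemma, the third factor is at most $\exp(-Q/M+Q/(2M))=\exp(-Q/(2M))$.

Take logarithms in \eqref{eq:holder}, apply Jensen's inequality, and sum over $k$. Using $h(p,p')\ge\|p-p'\|_1^2/8$, the bound $\mu_i(T_0^{\mathsf c})\le N$, and the Cauchy--Schwarz inequality, we find a constant $\kappa>0$ with
\begin{equation}\label{eq:drift}
\E[\xi_{i+1}|\mathcal F_i]\le-\kappa\rho_i^2 .
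\end{equation}

{\em Step 3: a pathwise inequality.} Call a marked family $\nu$ a {\em reference family} if it is consistent, satisfies $\nu(T_0^{\mathsf c})=0$, and gives every $g^{s,c}_i$ a nonpositive mean for all large $i$. Since $\epsilon_i\to0$, the family $\nu^\circ$ of Lemma \ref{lem:real} is a reference family.

Take the logarithm of \eqref{eq:rule}, average under $\nu_k$, and sum over $k$. The likelihood ratio equals one on the support of $\nu_k$. The two terms belonging to each link cancel, because $\nu_{k\ell}=\nu_{\ell k}$ and $a_{\ell k}=a_{k\ell}$. Therefore, for every reference family and all large $i$,
\begin{equation}\label{eq:fejer}
D(\nu\|\mu_{i+1})-D(\nu\|\mu_i)=\xi_{i+1}+\frac16\sum_k\sum_\omega\nu_k(\omega)P_{k,i}(\omega)\le\xi_{i+1}.
\end{equation}

For $\nu=\nu^\circ$, this holds from a deterministic time $i_0$ on, and gives $X_i\ge X_{i_0}-D(\nu^\circ\|\mu_{i_0})$ for $i\ge i_0$. So $X_i$ is bounded below by a constant. By \eqref{eq:drift} it is a supermartingale. It therefore converges almost surely, and $\sum_i\E[\rho_i^2]<\infty$. Lemmas \ref{lem:real} and \ref{lem:err} now give \eqref{eq:sum}.

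{\em Step 4: convergence.} Fix a sample path on which $X_i$ converges and $\sum_i\rho_i^2<\infty$. For every reference family $\nu$, the sequence $D(\nu\|\mu_i)-X_i$ is eventually nonincreasing and is bounded below. Hence $D(\nu\|\mu_i)$ has a finite limit.

Since $\sum_i\epsilon_i^{2J}=\infty$, there is a subsequence along which $\epsilon_i^{-J}\rho_i\to0$ and $\mu_i$ converges to some $\bar\mu$. This family is consistent, and Lemma \ref{lem:err} gives $\bar\mu((T^\circ)^{\mathsf c})=0$. Since $D(\nu^\circ\|\mu_i)$ is bounded, the support of $\bar\mu$ contains that of $\nu^\circ$. The scenarios underlying $\bar\mu$ are thus exactly those of $T^\circ$.

For $0<t<1$, let $\nu^t=(1-t)\bar\mu+t\nu^\circ$. By part 2) of Lemma \ref{lem:real}, this is a reference family, and it has the same support as $\bar\mu$. Evaluating the limit along the subsequence gives $\lim_iD(\nu^t\|\mu_i)=D(\nu^t\|\bar\mu)$. Pinsker's inequality then yields
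\[
\limsup_i\|\mu_{k,i}-\bar\mu_k\|_1\le\sqrt{2D(\nu^t\|\bar\mu)}+2t .
\]
The right side tends to zero with $t$. Hence $\mu_i\to\bar\mu$. By part 1) of Lemma \ref{lem:real}, the limit of $\beta_{k,i}$ has support $\Theta^\circ_k$.

{\em Step 5: the case $\Gamma=\emptyset$.} Here $J=0$ and $P_{k,i}=0$. Thus $D(\nu\|\mu_i)=D(\nu\|\mu_0)+X_i$ for every consistent $\nu$ on $T_0$. Subtract the same identity for $\bar\mu$ and let $i\to\infty$, to get
\[
D(\nu\|\bar\mu)=D(\nu\|\mu_0)-D(\bar\mu\|\mu_0).
\]
Since $\mu_0$ is uniform, $\bar\mu$ is the unique maximizer of total entropy. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:converse}}\label{ap:conv}
Let $(\tilde\cG,y)$ be the explanation from part 1) of Lemma \ref{lem:real}, with $n$ copies of each agent. We symmetrize it in the standard way. The copies of $k$ in the new graph are the orderings $(v_1,\dots,v_n)$ of the copies of $k$ in $\tilde\cG$. For $\ell\in\cN^\star_k$, join $(v_1,\dots,v_n)$ to $(u_1,\dots,u_n)$, where $u_j$ is the neighbor of $v_j$ that is a copy of $\ell$. Let $\hat\cG$ be a connected component of this graph. It is a cover of $\cG$.

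For each $j$, the $j$th coordinate map from $\hat\cG$ to $\tilde\cG$ is a bijection on neighborhoods. Hence $y^j_{(v_1,\dots,v_n)}=y_{v_j}$ defines an admissible assignment that is observationally equivalent to $x\circ\phi$. As $j$ varies, $v_j$ runs over all copies of $k$, which proves \eqref{eq:all}. With independent observations, the data have the same law under every $y^j$. Any estimator outputs some element of $\Theta^\circ_{\phi(v)}$ with probability at most $1/|\Theta^\circ_{\phi(v)}|$, and this element is the state of $v$ under some $y^j$. This proves part 1).

For part 2), give each vertex $v$ of $\hat\cG$ the local data and the very same observation sequence as agent $\phi(v)$ in the original network. This process satisfies Assumption \ref{as:obs} for each of the truths $y^j$. By induction on time, $v$ sends the same messages and holds the same beliefs as $\phi(v)$, as in \cite{angluin}. Safety under $y^j$ implies that the belief of $v$ in $y^j_v$ almost surely does not tend to zero. The claim follows from \eqref{eq:all}. \hfill$\blacksquare$

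\section{Proof of Theorem \ref{thm:tiles}}\label{ap:tiles}
Call the components of the subgraph induced by $\{k:\theta\in\Theta^\star_k\}$ the {\em $\theta$-components}.

{\em Part 1).} Take an explanation $y$. Suppose that $y_v=\theta$ and that a neighbor $u$ of $v$ has $\theta\in\Theta^\star_{\phi(u)}$. Then $u$ cannot distinguish $\theta$ from $y_u$, so its local constraint forces $y_u=\theta$. It follows that the fraction of copies with state $\theta$ is the same for all agents of a $\theta$-component. It also follows that each community with state $\theta$ maps onto a $\theta$-component, which is a tile by (C2). These fractions therefore form a fractional tiling.

Conversely, suppose that a tile has positive weight in some fractional tiling. Then it has positive weight in a rational one, say $z$, with common denominator $n$. For each tile $C\ni k$, create $nz_C$ copies of $k$ with state $\theta_C$. Above a link $\{k,\ell\}$, first match the copies that come from the same tile, for each tile containing both agents. Match the remaining copies arbitrarily.

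A remaining copy of $k$ comes from a tile $C$ that omits the neighbor $\ell$, so $\theta_C\notin\Theta^\star_\ell$. The same holds with $k$ and $\ell$ exchanged. Hence the local constraints hold. Each community maps onto a tile with the same state, so (C2) holds too. We have obtained an explanation that uses every tile of positive weight.

{\em Part 2).} By the strong law of large numbers, there is almost surely a time $\tau$ after which $\hat\Theta_{k,i}=\Theta^\star_k$ for all $k$. Consider a $\theta$-component and $c\ne\theta$. If some member has $c\notin\Theta^\star_k$, then the counters \eqref{eq:count} on the component are at most $N$ from time $\tau+N$ on. Otherwise their minimum is at least $i-\tau$ at time $i$. So from some finite time on, $\Lambda_{k,i}$ equals the set $\Lambda_k$ of states of the tiles that contain $k$. We consider only such times. All beliefs are still positive.

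Identify a fractional tiling $z$ with the family of distributions $z_k(\theta_C)=z_C$, $C\ni k$. These are exactly the families in which $z_k$ is supported on $\Lambda_k$, and $z_k(\theta)=z_\ell(\theta)$ whenever $k,\ell$ are neighbors and $\theta\in\Lambda_k\cap\Lambda_\ell$. Let $Z_k$ be the normalizing constant in \eqref{eq:tile}. The link terms cancel as in \eqref{eq:fejer}. Using $\log Z_k\le Z_k-1$ and the weighted inequality of arithmetic and geometric means, we get
\begin{align*}
D(z\|b_{i+1})-D(z\|b_i)=\sum_k\log Z_k
\le&-\frac12\sum_kb_{k,i}(\Theta\setminus\Lambda_k)\\
&-\sum_{\{k,\ell\}\in\cE}a_{\ell k}\sum_{\theta\in\Lambda_k\cap\Lambda_\ell}\Big(\sqrt{b_{k,i}(\theta)}-\sqrt{b_{\ell,i}(\theta)}\Big)^2 .
\end{align*}
Taking $z$ to be the true tiling shows that the right side is summable. So any limit point $\bar z$ of $b_i$ is a fractional tiling. The sequence $D(\bar z\|b_i)$ is nonincreasing and tends to zero along a subsequence, and hence $b_i\to\bar z$. For every fractional tiling $z$, the sequence $D(z\|b_i)$ is bounded, so the support of $\bar z$ contains that of $z$. Part 1) completes the proof.

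{\em Part 3).} The first equivalence follows from parts 1) and 2), since the state of a phantom is false for all its members. Suppose that numbers $w_k$ as stated exist. Every fractional tiling satisfies
\[
\sum_Cz_C\sum_{k\in C}w_k=\sum_{k\in\cN}w_k=0,
\]
so all phantoms have weight zero.

For the converse, recall Gordan's theorem: given finitely many vectors in a Euclidean space, either some vector has a positive inner product with all of them, or a nontrivial nonnegative combination of them vanishes. Apply it to the indicator vectors of the phantoms, projected onto the orthogonal complement of the indicator vectors of the true communities. If no suitable $w$ exists, then
\[
\sum_{C\text{ phantom}}\gamma_C\mathbf 1_C=\sum_{B\text{ true}}\eta_B\mathbf 1_B
\]
for some real $\eta_B$ and some $\gamma_C\ge0$ that are not all zero. For small $t>0$, the weights $z_C=t\gamma_C$ and $z_B=1-t\eta_B$ form a second fractional tiling. \hfill$\blacksquare$

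\end{document}
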